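# Sector conditions and their limits for the matrix equation $X-A^*X^{-p}A=Q$ $(p>1)$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The equation $X-A^*X^{-p}A=Q$, with $Q$ positive definite and $p>1$, is studied with no restriction on the size of $A$. We assume instead that the numerical range of $A$ lies in a sector of opening $\theta$. The positive definite solution is unique if $\theta\le\pi/2$, and no larger angle works for all $p$. For $p=2$, and for $2\times2$ matrices with $1<p\le3$, the largest angle that guarantees uniqueness is exactly $2\pi/3$. For nonsingular $A$ and $0<\theta<\pi/2$, we prove a global residual bound with constant $\sec\theta$ in a weighted Frobenius norm. Triangular Toeplitz examples show that, for each $p>1$, this is the best constant independent of the dimension. They also show that for $\theta>\pi/2$ the worst condition number in this norm grows at least exponentially with the dimension.

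**Keywords:** matrix equation; positive definite solution; numerical range; residual bound; condition number

## 1. Introduction

This paper concerns the equation
$$X-A^*X^{-p}A=Q,\tag{1.1}$$
in which $A$ is a complex matrix of order $n$, $Q$ is Hermitian positive definite and, except in the review below, $p>1$. By a solution we always mean a Hermitian positive definite solution.

Uniqueness was established for $p=1$ by Ferrante and Levy [5], and for $0<p<1$ by Li and Zhang [8]. For $p>1$ it can fail. The equation $X-A^*X^{-2}A=I$ was treated in [6, 11]. For general $p>1$, Li [7, Theorem 3.2] proved uniqueness when
$$\|A\|^2<\frac{\lambda_{\max}(Q)\,(p\lambda_{\min}(Q))^p}{(p-1)^{p+1}}$$
and $\lambda_{\min}(A^*A)$ satisfies a lower bound. The perturbation bound and the condition numbers in [7, Theorems 4.2 and 5.2] require $p\|A\|^2<\lambda_{\min}^{p+1}(Q)$. The residual bound in [7, Theorem 7.1] requires $p<1$ and a small residual.

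We ask how far such results can be carried when $\|A\|$ is arbitrary. In place of $\|A\|$ we use the opening $\theta(A)$ of the smallest sector with vertex $0$ that contains the numerical range of $A$. The resulting conditions do not involve $Q$. They neither imply the norm conditions nor follow from them.

Replacing norms by angles is the idea behind the small phase theorems of Wang, Chen, Khong and Qiu [10] and of Chen et al. [3]. Theorems 3.1 and 5.1 apply that idea to Eq. (1.1), and it reaches the angle $\pi/2$. The main contributions here are the passage from $\pi/2$ to $2\pi/3$, which uses the positivity of $Q$, and the examples showing that the angles and the constant are sharp. To our knowledge, sector conditions have not previously been given for Eq. (1.1).

Section 2 collects the tools. Section 3 proves uniqueness for $\theta(A)\le\pi/2$, and for $\theta(A)\le2\pi/3$ when $p=2$ or when $n=2$ and $p\le3$. Section 4 constructs equations with at least three solutions beyond these ranges, and obtains necessary and sufficient conditions for singular $A$ with $\theta(A)<\pi$. Section 5 gives residual and perturbation bounds for nonsingular $A$ with $\theta(A)<\pi/2$. Section 6 gives lower bounds for the weighted condition number, and Section 7 contains examples.

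We write $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, $\circ$ for the entrywise product, and $\mathcal H^{n\times n}$ for the real space of Hermitian matrices with inner product $\operatorname{tr}(YZ)$. For $0\le\theta<\pi$, let $\mathcal S_\theta$ be the set of matrices $A$ such that
$$v^*Av\in\{re^{\mathrm i\varphi}: r\ge0,\ |\varphi|\le\theta/2\}\quad\text{for every vector }v.$$
Then $\theta(A)$ is the least $\theta$ for which a unimodular multiple of $A$ lies in $\mathcal S_\theta$. If there is none, we put $\theta(A)=\pi$. This angle is invariant under congruence. Multiplying $A$ by a unimodular number does not change Eq. (1.1).

## 2. Preliminaries

The first lemma is standard; compare [10].

**Lemma 2.1.** *Let $0<\theta<\pi$.*

(i) *If $A\in\mathcal S_\theta$, then $A=e^{\mathrm i\theta/2}P_1+e^{-\mathrm i\theta/2}P_2$ with $P_1,P_2\ge0$. If $A$ is also nonsingular, then $A+A^*>0$.*

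(ii) *If $\theta(A)<\pi$, then $A$ is congruent to a diagonal matrix whose nonzero entries are unimodular, and $\ker A=\ker A^*$.*

(iii) *If $n=2$ and $\theta(A)<\pi$, then*
$$\det(A+A^*)=2\operatorname{Re}\det A+2|\det A|\cos\theta(A).\tag{2.1}$$

*Proof.* Every matrix has a unique representation as in (i) with Hermitian $P_1,P_2$. The number $v^*Av$ lies in the sector exactly when $v^*P_1v\ge0$ and $v^*P_2v\ge0$. Two positive semidefinite matrices can be diagonalized by a common congruence, which gives (ii) and the rest of (i). Under $A\mapsto S^*AS$, both sides of (2.1) are multiplied by $|\det S|^2$. For diagonal $A$ the identity is immediate. ∎

We call $(A,X)$ *admissible* if $X>0$ and $\|X^{-p/2}AX^{-1/2}\|<1$. Equivalently, $X$ solves Eq. (1.1) for some $Q>0$.

Let $\mathbf D$ be the derivative of the map $X\mapsto-X^{-p}$ at $X$. If $X=\operatorname{diag}(x_i)$, the Daleckii–Krein formula [2, Section V.3] states that
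$$\mathbf DW=L\circ W,\qquad L_{ij}=\frac{x_j^{-p}-x_i^{-p}}{x_i-x_j}>0,\tag{2.2}$$
where $L_{ij}=px_i^{-p-1}$ if $x_i=x_j$. The derivative of the left side of Eq. (1.1) is the operator of [7, Lemma 5.1],
$$\mathbf VW=\mathbf V_{A,X}W=W+A^*(\mathbf DW)A,\qquad W\in\mathcal H^{n\times n}.$$
Admissibility and $\det\mathbf V$ are preserved by unitary similarity. They are also preserved by the scaling
$$(A,X)\mapsto(\zeta A,\ |\zeta|^{2/(p+1)}X),\qquad \zeta\ne0.\tag{2.3}$$

**Lemma 2.2.** *Let $0<q\le1$, and put*
$$X=\operatorname{diag}(1,q,\dots,q^{n-1}),\qquad \varepsilon=q^{(p-1)/4},\qquad S=X^{(p+1)/4},\qquad A=SGS.$$
*Then $\theta(A)=\theta(G)$, and*
$$X^{-p/2}AX^{-1/2}=(\varepsilon^{j-i}G_{ij}),\qquad \mathbf V(SZS)=S\bigl(Z+G^*(K\circ Z)G\bigr)S.$$
*Here $K_{ij}=k(q^{|i-j|})$, where*
$$k(1)=p,\qquad k(q)=q^{-(p-1)/2}\,\frac{1-q^p}{1-q}\ge\max\{p,\ q^{-(p-1)/2}\}\quad(q<1).$$

*Proof.* Substitution in (2.2) gives the formulas, with $K_{ij}=(x_ix_j)^{(p+1)/2}L_{ij}$. The lower bounds follow from $q^p\le q$ and from $k(e^{-2\tau})=\sinh(p\tau)/\sinh\tau$. ∎

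The next lemma uses the Brouwer degree [4, Chapter 1]. Armstrong and Hillar [1] used the degree and a negative Jacobian in the same way to obtain several solutions of word equations.

**Lemma 2.3.** (i) *Eq. (1.1) has a solution. It is unique if $\mathbf V_{sA,X}$ is nonsingular for every solution $X$ and every $s\in[0,1]$.*

(ii) *Suppose that $(A,X)$ is admissible and $\det\mathbf V_{A,X}<0$. Then Eq. (1.1) has a second solution for $Q=X-A^*X^{-p}A$, and at least three solutions for some $Q>0$.*

*Proof.* For $0\le s\le1$, every positive definite zero of $X\mapsto X-sA^*X^{-p}A-Q$ satisfies
$$Q\le X\le\bigl(\|Q\|+\|A\|^2\lambda_{\min}^{-p}(Q)\bigr)I.$$
Choose a bounded open neighbourhood of this set whose closure consists of positive definite matrices. By homotopy invariance, the map with $s=1$ has degree $1$ there. In particular, a solution exists.

Under the hypothesis of (i), continuity in $s$ gives $\det\mathbf V_{A,X}>0$ at every solution. The degree therefore equals the number of solutions.

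In (ii), $X$ has index $-1$, so it is not the only solution. By the inverse function theorem and Sard's theorem, some nearby $Q>0$ is a regular value of the left side of Eq. (1.1) and still has a solution of index $-1$. It must then have at least two solutions of index $1$. ∎

## 3. Sector conditions for a unique solution of $X-A^*X^{-p}A=Q$

Admissibility and an upper bound on $\theta(A)$ both persist when $A$ is replaced by $sA$ with $0\le s\le1$. By Lemma 2.3, in each theorem of this section it suffices to show that $\mathbf V$ is nonsingular for all admissible pairs satisfying the hypothesis.

**Theorem 3.1.** *If $\theta(A)\le\pi/2$, then Eq. (1.1) has a unique solution for every $p>1$ and every $Q>0$.*

*Proof.* We may assume that $A=e^{\mathrm i\pi/4}P_1+e^{-\mathrm i\pi/4}P_2$ with $P_1,P_2\ge0$. For Hermitian $Y$ the mixed terms cancel, so
$$\operatorname{tr}(YA^*YA)=\operatorname{tr}(YP_1YP_1)+\operatorname{tr}(YP_2YP_2)\ge0.\tag{3.1}$$
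Let $W\neq0$ and $Y=\mathbf DW$. By (3.1) and (2.2), $\operatorname{tr}(Y\,\mathbf VW)\ge\operatorname{tr}(YW)>0$. ∎

This proof did not use admissibility. Using it, we obtain a larger angle.

**Theorem 3.2.** *If $\theta(A)\le2\pi/3$, then $X-A^*X^{-2}A=Q$ has a unique solution for every $Q>0$.*

*Proof.* Assume that $A=e^{\mathrm i\pi/3}P_1+e^{-\mathrm i\pi/3}P_2$ with $P_1,P_2\ge0$. Let $(A,X)$ be admissible, so that
$$\Gamma:=AX^{-1}A^*<X^2.$$
Suppose that $\mathbf VW=0$, and put $M=X^{-2}WX^{-1}$. Since $\mathbf DW=M+M^*$, we have
$$W+A^*(M+M^*)A=0.\tag{3.2}$$
Multiply (3.2) on the left by $X^{-1}A^*M^*$ and take the trace. Using $WX^{-1}=X^2M$, we obtain $\operatorname{tr}(A^*F)=0$, where
$$\begin{aligned}F&=M^*X^2M+(M+M^*)\Gamma M^*\\&=M^*(X^2-\Gamma)M+M^*\Gamma M+M\Gamma M^*+M^*\Gamma M^*.\end{aligned}$$
For a vector $v$, let $a=\Gamma^{1/2}Mv$, $b=\Gamma^{1/2}M^*v$ and $\gamma=v^*M^*(X^2-\Gamma)Mv$. Then $v^*Fv=\gamma+\|a\|^2+\|b\|^2+a^*b$, and hence
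$$\operatorname{Re}\bigl(e^{\pm\mathrm i\pi/3}v^*Fv\bigr)\ge\tfrac12\bigl(\gamma+\|a\|^2+\|b\|^2\bigr)-\|a\|\|b\|\ge\tfrac12\gamma.$$
Writing $P_1$ and $P_2$ as sums of matrices $vv^*$, we conclude that
$$0=\operatorname{Re}\operatorname{tr}(A^*F)\ge\tfrac12\operatorname{tr}\bigl((P_1+P_2)M^*(X^2-\Gamma)M\bigr).$$
Since $X^2-\Gamma>0$, this forces $MP_1=MP_2=0$. Thus $MA=0$, and (3.2) gives $W=0$. ∎

For matrices of order two, the same angle works for an interval of exponents. We first prove a lemma.

**Lemma 3.3.** *Let $K=\begin{pmatrix}p&k\\k&p\end{pmatrix}$ with $k\ge p$, and let $G$ be a matrix of order two with $\theta(G)\le2\pi/3$. If $Z+G^*(K\circ Z)G=0$ for some Hermitian $Z\ne0$, then $(k-p)|G_{21}|^2\ge1$.*

*Proof.* If $G$ were singular, then $\theta(G)=0$ by Lemma 2.1(ii). Inequality (3.1) for $G$, with $Y=K\circ Z$, would then give a contradiction. If $Z_{12}=0$, then $Z+pG^*ZG=0$, so $p\bar\lambda\mu=-1$ for some eigenvalues $\lambda,\mu$ of $G$. This is impossible because $\theta(G)<\pi$.

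After a diagonal unitary similarity and a scaling of $Z$, we may therefore assume that $Z_{12}=1$. Put $r=p/k\in(0,1]$ and $F=e^{\mathrm i\varphi}\sqrt k\,G$, with $\varphi$ chosen so that $\delta:=\det F>0$. The equation becomes
$$F^*YF=-Z,\qquad Y=\begin{pmatrix}rz_1&1\\1&rz_2\end{pmatrix},\qquad Z=\begin{pmatrix}z_1&1\\1&z_2\end{pmatrix}.$$
Let $\eta=r\delta$. Taking determinants gives
$$(1-\eta^2)z_1z_2=1-\delta^2.\tag{3.3}$$
Let $a,b,c,d$ be the real parts of $F_{11},F_{12},F_{21},F_{22}$. The real parts of the off-diagonal entries of $\delta F^*Y=-Z\operatorname{adj}F$ give
$$(1+\delta)a=z_1b-\eta z_2c,\qquad(1+\delta)d=z_2c-\eta z_1b.$$
Multiplying these, we get
$$(1+\delta)^2ad=(1-\eta)^2z_1z_2\,bc-\eta(z_1b-z_2c)^2.$$
By (3.3), it follows that $ad\le-su\,bc$, where
$$s=\frac{\delta-1}{\delta+1}\in(-1,1),\qquad u=\frac{1-\eta}{1+\eta}\in(-1,1).$$
Since $\cos\theta(F)\ge-1/2$, formula (2.1) gives $\det(F+F^*)\ge\delta$. Hence
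$$\delta\le4ad-(b+c)^2\le-b^2-c^2-2(1+2su)bc\le4su(1+su)c^2.\tag{3.4}$$
In particular, $su>0$. We also have
$$0\le\delta-\eta=\frac{2(s+u)}{(1-s)(1+u)},$$
so $s$ and $u$ are both positive. From $u(1+su)\le s+u$ and $4s(1-s)(1+u)\le2$, we obtain
$$4su(1+su)\le\delta-\eta=(1-r)\delta.$$
Now (3.4) yields $1\le(1-r)c^2\le(k-p)|G_{21}|^2$. ∎

**Theorem 3.4.** *If $n=2$, $1<p\le3$ and $\theta(A)\le2\pi/3$, then Eq. (1.1) has a unique solution for every $Q>0$.*

*Proof.* By unitary similarity and (2.3), any admissible pair can be put in the form of Lemma 2.2. Admissibility gives $|G_{21}|<\varepsilon$. For $q<1$ and $p\le3$,
$$k(q)-\varepsilon^{-2}=q^{(3-p)/2}\,\frac{1-q^{p-1}}{1-q}\le\frac{1-q^p}{1-q}\le p.$$
Thus $(k(q)-p)|G_{21}|^2<1$, and this also holds for $q=1$. By Lemma 3.3, $\mathbf V$ is nonsingular. ∎

## 4. Several solutions of $X-A^*X^{-p}A=Q$ for larger angles

Part (i) of the next lemma shows that the angle in Theorems 3.2 and 3.4 cannot be enlarged. Part (ii) shows that the restriction $p\le3$ in Theorem 3.4 is necessary. Part (iii) shows that the angle in Theorem 3.1 cannot be enlarged.

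**Lemma 4.1.** *In each of the following cases there is a real admissible pair $(A,X)$ of order two with $\theta(A)=\theta$ and $\det\mathbf V<0$:*

(i) *for every $p>1$ and every $\theta\in(2\pi/3,\pi)$;*

(ii) *for every $p>3$ and some $\theta<2\pi/3$;*

(iii) *for every $\theta\in(\pi/2,\pi)$ and every $p>1$ with $\dfrac{16\log p}{p-1}\le-\cos\theta$.*

*Proof.* We use Lemma 2.2 with $q<1$. Write $k=k(q)$ and $h=\varepsilon^2k=(1-q^p)/(1-q)$.

For (i) and (ii), take
$$G=c\,\varepsilon\begin{pmatrix}d&-2\\1&d\end{pmatrix},\qquad 0<c<1,\quad \tfrac12<d<2.$$
Then $G+G^*>0$, and (2.1) gives
$$\cos\theta(A)=\frac{2d^2-5}{2d^2+4}.\tag{4.1}$$
So $\theta(A)$ is strictly decreasing in $d$. It tends to $\pi$ as $d\to1/2$, and it equals $2\pi/3$ at $d=1$.

Let $q\to0$. Up to terms of order $\varepsilon^2$, the matrix $G^*(K\circ Z)G$ depends only on $Z_{12}$, and its $(1,2)$ entry is $c^2h(d^2Z_{12}-2\overline{Z_{12}})$. Therefore, uniformly in $c$ and $d$,
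$$\det\mathbf V=\bigl(1+c^2h(d^2-2)\bigr)\bigl(1+c^2h(d^2+2)\bigr)+O(\varepsilon^2),$$
$$\|X^{-p/2}AX^{-1/2}\|_F^2=c^2+O(\varepsilon^2).$$

(i) Determine $d\in(1/2,1)$ from (4.1), and choose $c<1$ with $c^2(2-d^2)>1$. Since $h\to1$, every sufficiently small $q$ gives the required pair.

(ii) For $p>3$ we have $\varepsilon^2=o(q)$ and $h=1+q+o(q)$. Take $d=1$ and $c^2=1-q/2$. Then
$$\det\mathbf V=-2q+o(q),\qquad\|X^{-p/2}AX^{-1/2}\|_F^2=1-q/2+o(q).$$
Fix $q$ so small that the pair is admissible and $\det\mathbf V<0$. Both properties persist when $d$ is increased slightly, and then $\theta(A)<2\pi/3$.

(iii) Put $\gamma=-\cos\theta$, $q=1-\gamma/4$ and $g=\sqrt{2/(k\gamma)}$, and take
$$G=g\begin{pmatrix}\cos\frac\theta2&-\sin\frac\theta2\\ \sin\frac\theta2&\cos\frac\theta2\end{pmatrix}.$$
Since $\log p\ge(p-1)/p$, the hypothesis gives $p\gamma\ge16$. It also gives $\varepsilon^{-2}\ge e^{(p-1)\gamma/8}\ge p^2$. Hence $q^p<1/2$, and
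$$h>\frac2\gamma,\qquad k>\frac{2p^2}{\gamma}\ge\frac{4p}{\gamma^2}.$$
The pair is admissible, because $\|X^{-p/2}AX^{-1/2}\|^2\le g^2/\varepsilon^2=2/(h\gamma)<1$.

The map $Z\mapsto Z+G^*(K\circ Z)G$ multiplies $I$ by $1+pg^2$, and it multiplies purely imaginary Hermitian matrices by $1+kg^2$. On real symmetric matrices of trace zero it acts as $I+g^2U\operatorname{diag}(p,k)$, where $U$ is a plane rotation through $\theta$. The determinant of this last block is
$$1-g^2(p+k)\gamma+g^4pk<-1+\frac{4p}{k\gamma^2}\le0.\qquad∎$$

**Theorem 4.2.** *Let $p$ and $\theta$ be as in any case of Lemma 4.1. For every $n\ge2$ there are $A$ and $Q>0$ of order $n$ such that $\theta(A)=\theta$ and Eq. (1.1) has at least three solutions.*

*Proof.* For $n=2$, apply Lemmas 4.1 and 2.3(ii). For $n>2$, pass to $A\oplus0$ and $Q\oplus I$. ∎

For singular coefficients with $\theta(A)<\pi$, the angle conditions are necessary for each individual matrix.

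**Theorem 4.3.** *Let $A$ be singular, with $\theta(A)<\pi$.*

(i) *The equation $X-A^*X^{-2}A=Q$ has a unique solution for every $Q>0$ if and only if $\theta(A)\le2\pi/3$.*

(ii) *Eq. (1.1) has a unique solution for every $p>1$ and every $Q>0$ if and only if $\theta(A)\le\pi/2$.*

*Proof.* Sufficiency was proved in Section 3. Suppose that the angle condition fails. Lemma 4.1 provides an admissible pair $(A_0,X_0)$ of order two with $\theta(A_0)=\theta(A)$ and $\det\mathbf V_{A_0,X_0}<0$. Here $p=2$ in case (i), and $p$ is sufficiently large in case (ii).

Diagonalize $A$ and $A_0$ as in Lemma 2.1(ii), and select the two diagonal entries of $A$ with extreme arguments. This gives an $n\times2$ matrix $S$ with $S^*AS=\zeta A_0$ for some $\zeta\ne0$. Let $w$ be a unit vector in $\ker A=\ker A^*$. Replacing $S$ by a multiple of $(I-ww^*)S$, we may assume that $w^*S=0$ and $\|S\|=1$. Then $I_2-S^*S=yy^*$ for some vector $y$. The matrix $E=S+wy^*$ satisfies
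$$E^*E=I_2,\qquad E^*AE=\zeta A_0.$$
After applying (2.3) to $(A_0,X_0)$ and a unitary similarity to $A$, we may thus assume that $A_0$ is the leading block of $A$.

Put $X=X_0\oplus sI$ and let $s\to\infty$. Then
$$X^{-p/2}AX^{-1/2}\to(X_0^{-p/2}A_0X_0^{-1/2})\oplus0.$$
In (2.2), all entries of $L$ outside the leading block tend to zero. So $\mathbf V_{A,X}$ tends to a block triangular operator whose diagonal blocks are $\mathbf V_{A_0,X_0}$ and the identity. For large $s$, the pair $(A,X)$ is admissible and $\det\mathbf V_{A,X}<0$. Lemma 2.3(ii) completes the proof. ∎

**Remark 1.** For fixed $p>1$ and $n\ge2$, the supremum of the angles that guarantee uniqueness lies in $[\pi/2,2\pi/3]$. It is $\pi/2+O(\log p/p)$ as $p\to\infty$. We have determined it exactly when $p=2$, and when $n=2$ and $p\le3$. Its exact value in the other cases is not determined here.

## 5. Residual and perturbation bounds for $X-A^*X^{-p}A=Q$

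Let $A\in\mathcal S_\theta$ be nonsingular, and let $H=(A+A^*)/2>0$. The definition of $\mathcal S_\theta$ gives
$$A=H^{1/2}(I+\mathrm iJ)H^{1/2},\qquad J=J^*,\qquad\|J\|\le\tan(\theta/2).\tag{5.1}$$
We measure Hermitian matrices in the weighted norm
$$\|W\|_A=\|H^{-1/2}WH^{-1/2}\|_F=\bigl(\operatorname{tr}(H^{-1}WH^{-1}W)\bigr)^{1/2}.$$
It satisfies $\|S^*WS\|_{S^*AS}=\|W\|_A$ for nonsingular $S$.

**Theorem 5.1.** *Let $A\in\mathcal S_\theta$ be nonsingular, with $0<\theta<\pi/2$, and let $X$ solve Eq. (1.1). For every $\widetilde X>0$, the residual $R(\widetilde X)=Q+A^*\widetilde X^{-p}A-\widetilde X$ satisfies*
$$\|\widetilde X-X\|_A\le\sec\theta\,\|R(\widetilde X)\|_A.\tag{5.2}$$

*Proof.* Assume that $\widetilde X\ne X$. Put $W=X-\widetilde X$ and $Y=\widetilde X^{-p}-X^{-p}$, so that $R(\widetilde X)=W+A^*YA$. Let $(x_i,u_i)$ and $(\tilde x_j,\tilde u_j)$ be orthonormal eigensystems of $X$ and $\widetilde X$. Then
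$$\operatorname{tr}(WY)=\sum_{i,j}(x_i-\tilde x_j)(\tilde x_j^{-p}-x_i^{-p})\,|u_i^*\tilde u_j|^2\ge0.$$
Thus the angle between $W_1=H^{-1/2}WH^{-1/2}$ and $Y_1=H^{1/2}YH^{1/2}$ is at most $\pi/2$.

Let $Y_2=(I-\mathrm iJ)Y_1(I+\mathrm iJ)$. In an orthonormal basis in which $J=\operatorname{diag}(\mu_i)$,
$$\cos^2(\theta/2)\,(Y_2)_{ij}=m_{ij}(Y_1)_{ij},\qquad m_{ij}=\cos^2(\theta/2)(1-\mathrm i\mu_i)(1+\mathrm i\mu_j).$$
The last expression is affine in each of its two variables. By (5.1), $m_{ij}$ therefore lies in the triangle with vertices $1$ and $e^{\pm\mathrm i\theta}$. Each vertex $m$ satisfies $|m\cos\theta-1|\le\sin\theta$, so
$$\|\cos\theta\cos^2(\theta/2)\,Y_2-Y_1\|_F\le\sin\theta\,\|Y_1\|_F.$$
Hence the angle between $Y_1$ and $Y_2$ is at most $\theta$, and the angle between $W_1$ and $Y_2$ is at most $\pi/2+\theta$. It follows that
$$\begin{aligned}\|R(\widetilde X)\|_A^2=\|W_1+Y_2\|_F^2&\ge\|W_1\|_F^2-2\sin\theta\,\|W_1\|_F\|Y_2\|_F+\|Y_2\|_F^2\\&\ge\cos^2\theta\,\|W_1\|_F^2.\qquad∎\end{aligned}$$

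This gives a perturbation bound in which neither $A$ nor the perturbations need be small.

**Theorem 5.2.** *Let $A$ and $X$ be as in Theorem 5.1. Let $\widetilde X$ be any solution of the equation with coefficients $\widetilde A=A+\Delta A$ and $\widetilde Q=Q+\Delta Q>0$. Then*
$$\|\widetilde X-X\|_F\le\frac{\lambda_{\max}(H)}{\lambda_{\min}(H)\cos\theta}\left(\|\Delta Q\|_F+\frac{2\|A\|+\|\Delta A\|}{\lambda_{\min}^p(\widetilde Q)}\,\|\Delta A\|_F\right).$$

*Proof.* We have $\widetilde X\ge\widetilde Q$ and
$$-R(\widetilde X)=\Delta Q+\Delta A^*\widetilde X^{-p}A+\widetilde A^*\widetilde X^{-p}\Delta A.$$
Apply (5.2) together with $\lambda_{\min}(H)\|W\|_A\le\|W\|_F\le\lambda_{\max}(H)\|W\|_A$. ∎

**Remark 2.** Without the weight, (5.2) fails for every constant depending only on $\theta$ and $p$. Take $X=\operatorname{diag}(1,q)$ and $A=vv^*$ with $v=(1/2,\ q^{p/2})^T$. This pair is admissible for small $q$, and
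$$\mathbf V^{-1}(e_2e_2^*)=e_2e_2^*-\frac{p/q}{1+v^*(L\circ A)v}\,A.$$
The denominator stays bounded as $q\to0$, so the Frobenius norm of this matrix tends to infinity. By continuity, it is also arbitrarily large for nearby positive definite $A$.

## 6. Lower bounds for the condition number of $X-A^*X^{-p}A=Q$

Let $(A,X)$ be admissible, with $A\in\mathcal S_\theta$ nonsingular. The absolute condition number of $X$ with respect to $Q$, in the sense of Rice [9] and in the norm $\|\cdot\|_A$, is
$$c(A,X)=\sup_{W\neq0}\frac{\|W\|_A}{\|\mathbf VW\|_A}.$$
We take it to be infinite if $\mathbf V$ is singular. Let $c_n(p,\theta)$ be its supremum over all such pairs of order $n$.

The examples come from the conformal map of the unit disc onto the sector,
$$t(\zeta)=\Bigl(\frac{1+\zeta}{1-\zeta}\Bigr)^{\theta/\pi}=\sum_{m\ge0}t_m\zeta^m,\qquad0<\theta<\pi.$$
The coefficients are real, $t_0=1$, and $t(-\zeta)=1/t(\zeta)$. Since $\operatorname{Re}t>0$, Carathéodory's coefficient inequality gives $|t_m|\le2$. Let $T$ be the upper triangular matrix of order $n$ with $T_{ij}=t_{j-i}$ for $j\ge i$.

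**Lemma 6.1.** *We have $T\in\mathcal S_\theta$. The function $\phi(\zeta)=\sum_m t_m^2\zeta^m$ satisfies $\phi(-r)\to\cos\theta$ as $r\uparrow1$. If $\theta<\pi/2$, then $\sum_m t_m^2<\infty$.*

*Proof.* For $r<1$,
$$\sum_{i\le j}\bar v_i\,t_{j-i}r^{j-i}\,v_j=\frac1{2\pi}\int_{-\pi}^{\pi}t(re^{\mathrm i\xi})\Bigl|\sum_jv_je^{-\mathrm ij\xi}\Bigr|^2d\xi.$$
The right side lies in the sector. Letting $r\uparrow1$ gives $T\in\mathcal S_\theta$.

By Parseval's identity,
$$\phi(-r^2)=\frac1{2\pi}\int_{-\pi}^{\pi}t(re^{\mathrm i\xi})\,\overline{t(-re^{\mathrm i\xi})}\,d\xi=\frac1{2\pi}\int_{-\pi}^{\pi}e^{2\mathrm i\arg t(re^{\mathrm i\xi})}\,d\xi.$$
The integrand tends to $e^{\mathrm i\theta}$ on $(0,\pi)$ and to $e^{-\mathrm i\theta}$ on $(-\pi,0)$. Bounded convergence gives the limit $\cos\theta$.

Finally, $|t(re^{\mathrm i\xi})|\le|\sin(\xi/2)|^{-\theta/\pi}$, and this bound is square integrable when $\theta<\pi/2$. ∎

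Put $H_T=(T+T^*)/2$ and $N=H_T\circ H_T$. Thus $N$ is positive definite, $N_{ii}=1$, and $N_{ij}=t_{|i-j|}^2/4$ for $i\ne j$.

**Lemma 6.2.** *Let $u,z\in\mathbb R^n$ be nonzero, and let $y_j=\sum_{i\le j}t_{j-i}^2z_i$. For every $p>1$,*
$$c_n(p,\theta)\ge\frac{\cos^2(\theta/2)\,|u^Tz|}{\sqrt{u^TNu}\,\sqrt{y^TNy}}.\tag{6.1}$$

*Proof.* The matrix $B=T^{-1}$ is upper triangular, with entries $(-1)^{j-i}t_{j-i}$. Put $Z_0=\operatorname{diag}(z)$. The diagonal of $B^*Z_0B$ is $y$. Hence $Y_0=\operatorname{diag}(y)-B^*Z_0B$ has zero diagonal, and
$$Z_0+T^*Y_0T=T^*\operatorname{diag}(y)T.$$

Apply Lemma 2.2 with $G=\sqrt\varepsilon\,T$, and let $q\to0$. Since $T$ is upper triangular, $X^{-p/2}AX^{-1/2}\to0$. So the pair is eventually admissible. Define the Hermitian matrix $Z$ by
$$Z_{ij}=(Z_0)_{ij}+\frac{(Y_0)_{ij}}{\varepsilon K_{ij}}.$$
For $i\ne j$ we have $\varepsilon K_{ij}\ge1/\varepsilon$, so $Z\to Z_0$. Also $\varepsilon K\circ Z=p\varepsilon Z_0+Y_0\to Y_0$. With $W=SZS$, congruence invariance of the norm gives
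$$\frac{\|W\|_A}{\|\mathbf VW\|_A}=\frac{\|Z\|_T}{\|Z+T^*(\varepsilon K\circ Z)T\|_T}\longrightarrow\frac{\|Z_0\|_T}{\|T^*\operatorname{diag}(y)T\|_T}.$$

It remains to estimate this limit. For real $u$ we have $\|H_T^{1/2}\operatorname{diag}(u)H_T^{1/2}\|_F^2=u^TNu$. The Cauchy–Schwarz inequality and (5.1) therefore give, respectively,
$$|u^Tz|\le\sqrt{u^TNu}\;\|Z_0\|_T,\qquad\|T^*\operatorname{diag}(y)T\|_T\le\sec^2(\theta/2)\sqrt{y^TNy}.$$
Together these prove (6.1). ∎

**Theorem 6.3.** *Fix $p>1$.*

(i) *If $0<\theta<\pi/2$, then $c_n(p,\theta)\le\sec\theta$ for all $n$, and $\lim_{n\to\infty}c_n(p,\theta)=\sec\theta$. Hence no smaller constant independent of $n$ is possible in (5.2).*

(ii) *$c_n(p,\pi/2)\to\infty$ as $n\to\infty$.*

(iii) *If $\pi/2<\theta<\pi$, there is $\rho\in(0,1)$, depending only on $\theta$, such that for all $n$*
$$c_n(p,\theta)\ge\frac{(1-\rho)\cos^2(\theta/2)}{4n}\,\rho^{-n}.$$

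*Proof.* (i) For the upper bound, put $\widetilde X=X+sW$ in (5.2) and let $s\to0$.

For the lower bound, take $u_j=z_j=(-1)^j$. By Lemma 6.1, the series $\sum_m(-1)^mt_m^2$ converges absolutely to $\cos\theta$. Therefore
$$\frac{z^TNz}{n}\longrightarrow1+\frac12\sum_{m\ge1}(-1)^mt_m^2=\frac{1+\cos\theta}2=\cos^2(\theta/2).$$
Moreover, $y_j=(-1)^j\sum_{m<j}(-1)^mt_m^2$, so $\|y-z\cos\theta\|=o(\sqrt n)$. The norms $\|N\|$ are bounded in $n$ because $\sum_m t_m^2<\infty$. Hence
$$\frac{y^TNy}{n}\longrightarrow\cos^2\theta\,\cos^2(\theta/2).$$
The right side of (6.1) thus tends to $\sec\theta$.

(ii) This follows from (i), since $c_n(p,\theta)$ is nondecreasing in $\theta$.

(iii) We have $\phi(0)=1$ and $\cos\theta<0$. By Lemma 6.1, $\phi(-\rho)=0$ for some $\rho\in(0,1)$. Take $u=e_n$ and $z_j=(-\rho)^{n-j}$. Then
$$y_j=(-\rho)^{n-j}\sum_{m<j}t_m^2(-\rho)^m=-(-\rho)^{n-j}\sum_{m\ge j}t_m^2(-\rho)^m,$$
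so $|y_j|\le4\rho^n/(1-\rho)$. Since $|N_{ij}|\le1$, we get $\sqrt{y^TNy}\le4n\rho^n/(1-\rho)$. Finally, $u^Tz=u^TNu=1$, and (6.1) applies. ∎

**Remark 3.** For $p=2$ there are two different thresholds. In the range $\pi/2<\theta\le2\pi/3$, the solution is always unique and $\mathbf V$ is always nonsingular. Nevertheless, the weighted condition number can be exponentially large in $n$.

## 7. Examples

**Example 7.1.** Let $A$ be any positive multiple of
$$\begin{pmatrix}2&0.95\\0&1\end{pmatrix},$$
the matrix used in [7, Example 8.3]. Formula (2.1) gives $\cos\theta(A)=0.774375$. For every $p>1$ and every $Q>0$, the solution is unique, and
$$\|\widetilde X-X\|_A\le1.3\,\|R(\widetilde X)\|_A\quad\text{for all }\widetilde X>0.$$
For fixed $p$ and $Q$, the hypotheses of [7, Theorems 3.2 and 4.2] fail once the multiple is large.

**Example 7.2.** Let $A$ be any nonzero multiple of
$$\begin{pmatrix}0.2&-0.2\\0.1&0.1\end{pmatrix},$$
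the matrix used in [7, Example 8.2]. Here $\cos\theta(A)=-1/8$, so $\pi/2<\theta(A)<2\pi/3$. By Theorem 3.4, the solution is unique for all $Q>0$ and $1<p\le3$.

For the $3\times3$ coefficient $A\oplus0$, Theorem 3.2 gives uniqueness for all $Q>0$ when $p=2$. When $p=1000$ we have $16\log p/(p-1)<1/8$. The proof of Theorem 4.3 then yields a $Q>0$ with at least three solutions.

**Example 7.3.** Let $p=2$, $q=10^{-8}$ and $\varepsilon=10^{-2}$ in Lemma 2.2, and let
$$G=10^{-2}\begin{pmatrix}0.98&-2\\0.99&0.98\end{pmatrix}.$$
Then $\cos\theta(A)=-3.0593/5.8808$, so $\theta(A)$ is about $121.3^\circ$. The pair is admissible, since
$$X^{-1}AX^{-1/2}=\begin{pmatrix}0.0098&-0.0002\\0.99&0.0098\end{pmatrix}$$
has Frobenius norm less than one.

Put $r=2\cdot10^{-4}$ and $h=1+10^{-8}$. The map $Z\mapsto Z+G^*(K\circ Z)G$ multiplies $\operatorname{Im}Z_{12}$ by $1+2.9404h$. In the coordinates $(Z_{11},Z_{22},\operatorname{Re}Z_{12})$ it has the matrix
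$$\begin{pmatrix}1+0.9604r&0.9801r&1.9404h\\4r&1+0.9604r&-3.92h\\-1.96r&0.9702r&1-1.0196h\end{pmatrix},$$
whose determinant lies between $-0.019$ and $-0.018$. By Lemma 2.3(ii), the equation with $Q=X-A^*X^{-2}A$ has a second solution. Theorem 3.2 shows that this cannot happen at any angle up to $120^\circ$.
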